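# A SHORT PROOF OF THE ESTIMATION RATES FOR GENERALIZED DEMOGRAPHIC PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note simplifies the error analysis of *generalized demographic parity* (GDP), a fairness metric for continuous sensitive attributes. The main theorem of Jiang et al. (2022) gives mean squared errors $O(N^{-2/3})$ and $O(N^{-4/5})$ for histogram and kernel GDP estimation. Its proof analyzes a density estimator and a regression estimator for each method and then recombines them. We analyze only their product, in which the random denominator cancels, so that one variance computation serves both methods. The original proof also uses regularity of the attribute density that the theorem does not state. We remove this assumption by an intermediate value argument, and show that without it the kernel bandwidth must depend on the distribution.

## 1 INTRODUCTION

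Auditing a model for bias with respect to age or neighborhood composition requires a fairness metric that accepts continuous attributes and can be estimated from samples. Jiang et al. (2022) introduced GDP for this purpose, together with a histogram estimator and a kernel estimator. Their main result, Theorem 3, gives the convergence rates of the two.

The existing proof rests on four pointwise lemmas, covering density and regression estimation for each method, followed by two recombination arguments. The regression lemmas concern ratios of random sums, which are delicate where bins are empty or the density is small. This suggests a question:

> ***Can the GDP rates be proved without bounding the density error or the regression error?***

They can. Both estimators multiply the regression estimate by its own denominator. What remains is, up to centering, the $L^1$ norm of an average of independent functions. The cancellation is known from work on calibration error, and we use it to obtain the whole theorem.

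The contributions of this note are:

- We replace the four lemmas and both recombinations by one lemma, whose proof consists of two displays. Each rate then follows from a deterministic bias bound, with explicit constants.
- We prove the theorem under its stated hypotheses. The attribute density need not be smooth, bounded, or bounded away from zero.
- We identify a boundary effect that the original proof omits, and show that our treatment of it cannot be replaced by a universal choice of bandwidth.

## 2 RELATED WORK

**Fairness Metric Estimation** The metric, the estimators and the rates are due to Jiang et al. (2022), and we know of no other proof of their theorem. Han et al. (2023) and Kong et al. (2025) study kernel estimation of different, distribution-level fairness metrics.

**Calibration Error Estimation** The closest arguments come from calibration. Błasiok & Nakkiran (2024) cancel the Nadaraya–Watson denominator against the density estimate, as we do. They also note that smoothing lowers the population quantity and that ordinary kernels lose mass at the boundary. Their estimation target is the smoothed quantity itself. Futami & Fujisawa (2024) use the cancellation for bins and obtain absolute error $O(N^{-1/3})$. Our histogram argument follows their decomposition, with a second moment in place of their exponential moment bound. They also observe that binning and sampling bias the estimate in opposite directions, which is the idea behind our intermediate value argument.

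**Kernel Density Estimation** The integrated variance bound and the $L^1$ Taylor bound are textbook techniques (Devroye & Györfi, 1985; Tsybakov, 2009). Devroye (1987) used the inequality of Efron & Stein (1981) to bound the variance of an $L^1$ error uniformly in the bandwidth. We use the same device and include its standard martingale proof (Boucheron et al., 2013, Chapter 3).

## 3 GENERALIZED DEMOGRAPHIC PARITY

Let $S\in[0,1]$ be a sensitive attribute with density $p$, and let $Y\in[0,1]$ be the model's prediction. Write
$$m(s)=\mathbb E[Y\mid S=s],\qquad \mu=\mathbb EY,\qquad v=\sqrt{\operatorname{Var}Y}\le\tfrac12 .$$
Put $g=(m-\mu)p$ on $[0,1]$ and $g=0$ elsewhere. Then GDP is
$$\Delta=\mathbb E|m(S)-\mu|=\int_0^1|g(s)|\,ds .$$

## 4 GDP ESTIMATION

Let $(S_n,Y_n)$, $1\le n\le N$, be independent copies of $(S,Y)$, and let $\bar Y$ be the mean of the $Y_n$. Given weights $w_h(s,t)\ge0$ with bandwidth $h$, set
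$$\hat p(s)=\frac1N\sum_n w_h(s,S_n),\qquad \hat m(s)=\frac{\sum_nY_nw_h(s,S_n)}{\sum_nw_h(s,S_n)},\qquad D_h=\int_0^1|\hat m(s)-\bar Y|\,\hat p(s)\,ds .$$
The integrand is zero where $\hat p(s)=0$. The two estimators of Jiang et al. (2022) are instances of $D_h$.

**Histogram GDP Estimation** Split $[0,1]$ into $1/h$ equal bins. Take $w_h(s,t)=1/h$ if $s$ and $t$ share a bin, and $0$ otherwise. This gives their Eq. (3), with averages normalized as in their Eq. (9). Put $R=1$.

**Kernel GDP Estimation** Take $w_h(s,t)=h^{-1}K((t-s)/h)$, which gives their Eq. (5). As in their Section 4 and Appendix C.2, the kernel $K\ge0$ satisfies
$$\int K=1,\qquad \int uK(u)\,du=0,\qquad \sigma_K^2:=\int u^2K(u)\,du<\infty,\qquad R:=\int K^2<\infty .$$

For both methods and every $t\in[0,1]$,
$$\int_0^1w_h(s,t)\,ds\le1,\qquad \int_0^1w_h(s,t)^2\,ds\le \frac Rh. \tag{1}$$

**Estimation Error Analysis** For either method, define
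$$Err(h)=\mathbb E(D_h-\Delta)^2,\qquad \varepsilon(h)=v\sqrt{\frac R{Nh}}+\frac v{\sqrt N}.$$
The following is Theorem 3 of Jiang et al. (2022), with explicit bounds added.

**Theorem 1** (Convergence Rates). *Let $m$ be $L$-Lipschitz. There are nonrandom bandwidths $h_{hist}=O(N^{-1/3})$ and $h_{kernel}=O(N^{-1/5})$ at which*
$$Err_{hist}=O(N^{-2/3}),\qquad Err_{kernel}=O(N^{-4/5}).$$
*More precisely, the following hold for every $N$.*

*(a) For every bin width $h$,*
$$\sqrt{Err_{hist}(h)}\le Lh+\varepsilon(h).$$
*Hence $h=1/\lceil N^{1/3}\rceil$ attains the histogram rate.*

*(b) If $g$ is absolutely continuous on $\mathbb R$ and a version of $g'$ has total variation $V<\infty$, then for every $h>0$,*
$$\sqrt{Err_{kernel}(h)}\le \tfrac12V\sigma_K^2h^2+\varepsilon(h).$$
*Hence $h=N^{-1/5}$ attains the kernel rate.*

*(c) With no assumption on $g$, some $h\in(0,N^{-1/5}]$, which may depend on the law of $(S,Y)$, satisfies*
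$$\sqrt{Err_{kernel}(h)}\le v\sqrt R\,N^{-2/5}+2vN^{-1/2}.$$

Appendix A contains the proof. In outline, $D_h$ lies within $\varepsilon(h)$ of a smoothed GDP in root mean square, so only the effect of smoothing remains to be bounded.

For $L,V,v>0$, the bounds in (a) and (b) are minimized over $h>0$ at
$$h^*_{hist}=\Big(\frac{v^2}{4L^2N}\Big)^{1/3},\qquad h^*_{kernel}=\Big(\frac{v^2R}{4V^2\sigma_K^4N}\Big)^{1/5}.$$
These are the *optimal bandwidths* in the sense of the original proof, which also minimizes upper bounds. The exact minimizer of the error need not have these orders: if $\Delta=0$, a single bin gives zero error.

## 5 ANALYSIS OF THE BOUNDARY EFFECT

The original kernel proof expands $p$ and $m$ to second order with no boundary term. It therefore treats $p$ as smooth across $0$ and $1$. Part (b) covers that setting, because for $m,p\in C^2[0,1]$ its hypothesis holds exactly when $g(0)=g(1)=0$. Thus (a) and (b) already replace the original proof, and (c) supplies the remaining cases of the stated theorem.

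The next result is not used to prove Theorem 1. It shows that both the endpoint condition in (b) and the dependence on the law in (c) are necessary.

**Theorem 2** (Boundary Effect). *The following hold for some $c>0$ and all large $N$.*

*(i) If $g$ is continuous on $[0,1]$ and nonzero at an endpoint, and $h_N\asymp N^{-1/5}$, then $Err_{kernel}(h_N)\ge cN^{-2/5}$.*

*(ii) Let $S$ be uniform, and let either $Y=S$ or $Y$ be a fair coin independent of $S$. For any nonrandom $h_N\to0$, the larger of the two values of $Err_{kernel}(h_N)$ is at least $cN^{-2/3}$.*

Appendix C contains the proof. Part (i) applies, for example, to the joint density $s+y$ in the synthetic experiments of Jiang et al. (2022), where $g(s)=(1-2s)/24$.

## 6 CONCLUSION

Once the regression denominator is cancelled, both GDP rates follow from one variance computation and elementary bias bounds. When the regularity implicit in the original proof fails, an intermediate value argument still gives the stated kernel rate. That argument establishes the existence of a suitable bandwidth and does not select it from data.

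## A PROOF OF THEOREM 1

Write $\|X\|=(\mathbb EX^2)^{1/2}$ and $Z_n=Y_n-\mu$. Define
$$G_h(s)=\frac1N\sum_nZ_nw_h(s,S_n),\qquad g_h(s)=\mathbb EG_h(s)=\int_0^1 g(t)w_h(s,t)\,dt,$$
and let $F_h=\int_0^1|G_h|$ and $\Delta_h=\int_0^1|g_h|$. The following lemma is proved in Appendix B.

**Lemma 1.** *For both methods, $\|D_h-F_h\|\le v/\sqrt N$ and $\|F_h-\Delta_h\|\le v\sqrt{R/(Nh)}$.*

By the triangle inequality, $\sqrt{Err(h)}\le|\Delta_h-\Delta|+\varepsilon(h)$. For (a) and (b), it remains to bound $|\Delta_h-\Delta|$.

### A.1 HISTOGRAM ESTIMATION

**Proof of (a).** Let $M$ be the conditional expectation of $m(S)$ given the bin containing $S$. Summing over bins $B$ gives $\Delta_h=\sum_B|\int_Bg|=\mathbb E|M-\mu|$. Since $m$ varies by at most $Lh$ on a bin,
$$|\Delta_h-\Delta|\le\mathbb E|M-m(S)|\le Lh. \qquad\square$$

### A.2 KERNEL ESTIMATION

**Proof of (b).** Here $g_h(s)=\int K(u)g(s+hu)\,du$. Since $\int K=1$ and $\int uK(u)\,du=0$,
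$$g_h(s)-g(s)=\int K(u)\,hu\int_0^1\big[g'(s+\theta hu)-g'(s)\big]\,d\theta\,du .$$
Fubini's theorem, applied to the variation measure of $g'$, gives $\int|g'(s+r)-g'(s)|\,ds\le V|r|$ for every $r$. Therefore
$$|\Delta_h-\Delta|\le\int_0^1|g_h-g|\le Vh^2\int u^2K(u)\,du\int_0^1\theta\,d\theta=\tfrac12V\sigma_K^2h^2.\qquad\square$$

**Proof of (c).** If $v=0$, then $D_h=\Delta=0$. Otherwise put $h_0=N^{-1/5}$, $\delta=v\sqrt R\,N^{-2/5}>0$ and $\phi(h)=\mathbb EF_h$.

*Bias.* By (1) and Fubini's theorem, $\Delta_h\le\Delta$. Lemma 1 then gives $\phi(h_0)\le\Delta+\delta$.

Almost surely the $S_n$ are distinct points of $(0,1)$, so they have disjoint neighborhoods in $(0,1)$. As $h\to0$, the mass of $w_h(\cdot,S_n)$ tends to $1$ on the $n$th neighborhood and to $0$ off it. Hence $F_h\to N^{-1}\sum_n|Z_n|$. Since $0\le F_h\le1$, bounded convergence and Jensen's inequality give
$$\phi(0+)=\mathbb E|Y-\mu|\ge\Delta .$$

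Dilations act continuously on $L^1(\mathbb R)$, so $F_h$ is continuous in $h$, and by bounded convergence so is $\phi$. The intermediate value theorem now gives $h\in(0,h_0]$ with $|\phi(h)-\Delta|\le\delta$.

*Variance.* Let $F^{(n)}$ be $F_h$ with the $n$th summand of $G_h$ deleted. By (1), $|F_h-F^{(n)}|\le|Z_n|/N$. Let $\mathbb E_n$ denote conditional expectation given the first $n$ samples. The operators $P_n=\mathbb E_n-\mathbb E_{n-1}$ are mutually orthogonal projections in $L^2$, and $P_nF^{(n)}=0$ by independence. Thus
$$\|F_h-\phi(h)\|^2=\sum_n\|P_n(F_h-F^{(n)})\|^2\le\sum_n\frac{\|Z_n\|^2}{N^2}=\frac{v^2}N .$$

At the bandwidth found above, Lemma 1 yields
$$\|D_h-\Delta\|\le\|D_h-F_h\|+\|F_h-\phi(h)\|+|\phi(h)-\Delta|\le\frac{2v}{\sqrt N}+\delta.\qquad\square$$

## B PROOF OF LEMMA 1

The denominator of $\hat m$ cancels:
$$(\hat m(s)-\bar Y)\,\hat p(s)=\frac1N\sum_n(Y_n-\bar Y)\,w_h(s,S_n)=G_h(s)-(\bar Y-\mu)\,\hat p(s).$$
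This also holds where $\hat p(s)=0$, since all the weights then vanish. By (1), $\int_0^1\hat p\le1$. Hence $|D_h-F_h|\le|\bar Y-\mu|$, and $\|\bar Y-\mu\|=v/\sqrt N$.

Next, $|F_h-\Delta_h|\le\int_0^1|G_h-g_h|$. Cauchy–Schwarz, independence and (1) give, in turn,
$$\|F_h-\Delta_h\|^2\le\int_0^1\operatorname{Var}G_h(s)\,ds\le\frac1N\,\mathbb E\Big[Z_1^2\int_0^1w_h(s,S_1)^2\,ds\Big]\le\frac{v^2R}{Nh}.\qquad\square$$

## C PROOF OF THEOREM 2

**Proof of (i).** Let $U$ have density $K$, so that $w_h(\cdot,t)$ is the density of $t-hU$. Since $U$ is centered and nondegenerate, there are $a,q>0$ with $\mathbb P(U>a)\ge q$ and $\mathbb P(U<-a)\ge q$. For some $c_1>0$ and all small $h$,
$$\Delta-\Delta_h\ge\int_0^1|g(t)|\,\mathbb P\big(t-hU\notin[0,1]\big)\,dt\ge q\int_{[0,ah]\cup[1-ah,1]}|g|\ge c_1h .$$
Lemma 1 then gives
$$\sqrt{Err_{kernel}(h)}\ge c_1h-\varepsilon(h). \tag{2}$$
For $h\asymp N^{-1/5}$ we have $\varepsilon(h)=O(N^{-2/5})$, which proves (i). $\square$

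**Proof of (ii).** For the first law, $g(s)=s-\frac12$ on $[0,1]$, so (2) applies. It proves the claim whenever $h=h_N\ge AN^{-1/3}$, where $A$ is a sufficiently large constant.

Suppose instead that $h<AN^{-1/3}$, and take the second law. Then $\Delta=0$, and the $\xi_n=2Z_n$ are independent uniform signs, independent of the $S_n$. Choose $\kappa>0$ and a bounded set $J$ of measure $|J|>0$ on which $K\ge\kappa$. For large $N$ and all $s\in[\frac14,\frac34]$, the count $T=\#\{n:S_n\in s+hJ\}$ is binomial with mean $\lambda=Nh|J|$. Hölder's inequality gives
$$\mathbb E\sqrt T\ge\frac{(\mathbb ET)^{3/2}}{(\mathbb ET^2)^{1/2}}\ge\frac\lambda{\sqrt{1+\lambda}} .$$

Khintchine's inequality states that $\mathbb E|\sum_na_n\xi_n|\ge(\frac13\sum_na_n^2)^{1/2}$ for real $a_n$. Applying it conditionally on the $S_n$ gives, for some $c_2>0$,
$$\mathbb E|G_h(s)|\ge\frac{\kappa\,\mathbb E\sqrt T}{2\sqrt3\,Nh}\ge\frac{\kappa|J|}{2\sqrt{3(1+\lambda)}}\ge c_2N^{-1/3}.$$
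Integrating over $[\frac14,\frac34]$ and using Lemma 1, we obtain
$$\sqrt{Err_{kernel}(h)}\ge\mathbb EF_h-\frac v{\sqrt N}\ge\tfrac12c_2N^{-1/3}-\tfrac12N^{-1/2},$$
which proves (ii). $\square$
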